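# A MAXIMUM PRINCIPLE AND DIMENSION-FREE MULTIPLIER BOUNDS FOR THE STABLE FARKAS LEMMA IN CONVEX INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Li and Ng showed that an epigraph condition, the conical $(WEHP)_f$, holds for a convex infinite system if and only if the Farkas rule holds for every linear perturbation of the objective. We strengthen both directions of this equivalence. First, under a condition that is automatic in finite dimensions, or when the objective is continuous at a feasible point, we prove a maximum principle for the Farkas rule. It follows that the rule need only be tested on a set of perturbations meeting every half-line. For a closed feasible set in a separable Banach space, this reduction is valid for all systems and all convex objectives finite on the set exactly when its affine hull is not a proper dense subset. Second, with no additional assumption, the stable rule can be realized with a number of multipliers at most a Carathéodory-type index plus two codimensions. This bound may be infinite, but it does not involve the dimension of the space. For linear objectives it is attained, by a suitable system, for every convex feasible set in $\mathbb R^n$.

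**Key words.** convex inequality system, stable Farkas lemma, strong Lagrangian duality, maximum principle, Carathéodory number

**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 90C46, 52A07, 52A35

## 1. Introduction

Let $X\ne\{0\}$ be a real Hausdorff locally convex space, $C\subseteq X$ a convex set and $T$ any index set. Let $f,f_t:X\to\mathbb R\cup\{+\infty\}$ be proper convex functions. For $p\in X^*$ consider the problem

$$\text{Minimize } f(x)-\langle p,x\rangle\quad\text{s. t. } x\in A:=\{x\in C: f_t(x)\le0,\ \forall t\in T\}.\tag{1.1}$$

Our only standing assumption is that $D:=A\cap\operatorname{dom}f\neq\emptyset$. Let $\mathbb R_+^{(T)}$ be the cone of nonnegative families with finite support, and let $0\cdot\infty=0$. The *Farkas rule holds at $p$* if, for every $\alpha\in\mathbb R$,

$$[f-p\ge\alpha\text{ on }A]\iff\Big[\exists\lambda\in\mathbb R_+^{(T)}:\ f-p+\sum_t\lambda_tf_t\ge\alpha\text{ on }C\Big].\tag{1.2}$$

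The rule is *stable* if it holds at every $p\in X^*$.

The stable rule and the corresponding duality were studied under closedness assumptions in [4, 5, 9, 12]. Fang, Li and Ng [8, Theorems 4.5 and 5.2] removed these assumptions. They proved that the stable rule is equivalent to strong stable Lagrangian duality, and to the conical $(WEHP)_f$:

$$\operatorname{epi}(f+\delta_A)^*=W:=\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}\Big(f+\delta_C+\sum_t\lambda_tf_t\Big)^*.\tag{1.3}$$

Later work characterizes duality at a given $p$ by closedness regarding $\{p\}\times\mathbb R$, and stability by the same condition at all $p$; see [3, 6, 7]. In particular, Dinh, Goberna, López and Volle [6, Theorem 5.1] do so for lower semicontinuous (lsc) data and multipliers with supports in a prescribed family $\mathcal H$. Duals with infinitely many nonzero multipliers are treated under the Slater condition in [10]. For regular semi-infinite programs in $\mathbb R^n$, it is classical that $n$ multipliers suffice [2, 17].

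These results leave two questions open: which perturbations must be tested, and how many multipliers does the stable rule need in a general space?

For the first question we introduce a *ray condition* (RC), which involves only $f$ and $A$. It holds, for example, if $\dim X<\infty$ or if $f$ is continuous at a point of $D$. Under (RC) we prove a maximum principle (Theorem 4.1). In a normed space it implies that if the Farkas rule holds on a sphere of $X^*$, then it holds on the enclosed ball. It also shows that the Farkas rule on any set meeting every half-line implies (1.3). No other test set works for all problems satisfying (RC) (Theorem 4.2). Theorem 4.3 determines the closed feasible sets in separable Banach spaces for which this reduction is always valid.

For the second question we show, without (RC), that (1.3) implies (1.2) with at most

$$\rho(p)+k+c$$

nonzero multipliers (Theorem 5.1). Here $\rho(p)$ is a Carathéodory-type index of $(f,A)$, while $k$ and $c\le k$ measure the codimensions of $D$ and of the domains of the constraints. If this number is infinite, the statement reduces to that of [8]. But when $f=0$, one multiplier suffices for every stable system describing a Hilbert ball, and two suffice for a Lorentz cone of any dimension. Theorem 5.3 shows that for $f=0$ the bound is exact for each convex set in $\mathbb R^n$.

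Section 2 collects the tools, and Section 3 introduces (RC) and the indices. The two questions are answered in Sections 4 and 5. Section 6 treats conic programs.

## 2. Notations and preliminary results

We use the standard notation of [18]. Affine hulls and codimensions are algebraic, and affine functions are not assumed continuous. Put

$$v(p):=\inf_A(f-p)=-(f+\delta_A)^*(p),\qquad\Delta:=\{p\in X^*:v(p)>-\infty\}.$$

For $p\in\Delta$ let $h_p:=f-p-v(p)$, so that $\inf_Dh_p=0$. For $\lambda\in\mathbb R_+^{(T)}$ let

$$e(p,\lambda):=-\inf_C\Big(h_p+\sum_t\lambda_tf_t\Big)\in[0,+\infty].$$

The duality gap and the set of exact multipliers are

$$\gamma(p):=\inf_\lambda e(p,\lambda),\qquad M(p):=\{\lambda:e(p,\lambda)=0\}.$$

The Farkas rule at $p$ and strong Lagrangian duality for (1.1) both say that $p\notin\Delta$ or $M(p)\ne\emptyset$. Thus the theorem of Fang, Li and Ng reads

$$\text{conical }(WEHP)_f\iff M(p)\ne\emptyset\ \text{ for all }p\in\Delta.\tag{2.1}$$

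A *splitting* of $p\in\Delta$ is a finite convex combination $p=\sum_i\theta_ip_i$ with $\theta_i>0$, $p_i\in\Delta$ and $v(p)=\sum_i\theta_iv(p_i)$. Then $h_p=\sum_i\theta_ih_{p_i}$, and hence

$$e\Big(p,\sum_i\theta_i\lambda^i\Big)\le\sum_i\theta_i\,e(p_i,\lambda^i)\quad\text{for all }\lambda^i\in\mathbb R_+^{(T)}.\tag{2.2}$$

If $E$ is convex and $0\in E$, then $\operatorname{span}E=\bigcup_nn(E-E)$. Moreover,

$$z_1,\dots,z_m\in\operatorname{span}E\ \Longrightarrow\ \exists x_0\in E,\ \varepsilon>0:\ x_0+\varepsilon z_i\in E\text{ for all }i.\tag{2.3}$$

Indeed, write $z_i=n(a_i-b_i)$ with $a_i,b_i\in E$, and take $x_0=\frac1m\sum_i b_i$ and $\varepsilon=1/(mn)$.

The next two lemmas are forms of the algebraic sandwich theorem and of the open mapping argument (cf. [1, 18]). We prove them because no semicontinuity is available.

**Lemma 2.1.** *Let $g_0,\dots,g_m$ be proper convex functions on a real affine space $H$, with $\sum_ig_i\ge0$. Suppose that $E:=\bigcap_i\operatorname{dom}g_i$ has affine hull $H$. Then there are affine functions $\ell_i\le g_i$ $(1\le i\le m)$ with $g_0+\sum_{i\ge1}\ell_i\ge0$ on $H$.*

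*Proof.* Place the origin in $E$, and define on $H^m$ the convex function

$$\omega(y):=\inf_x\Big\{g_0(x)+\sum_{i\ge1}g_i(x+y_i)\Big\}.$$

Then $0\le\omega(0)<\infty$, and $\operatorname{dom}\omega$ is absorbing by (2.3). Hence $\omega$ is proper and its directional derivative at $0$ is finite and sublinear. The Hahn–Banach theorem gives linear forms $u_i$ with $\omega(y)\ge\sum_iu_i(y_i)$. That is,

$$g_0(x)+\sum_{i\ge1}u_i(x)+\sum_{i\ge1}(g_i-u_i)(x_i)\ge0\quad\text{for all }x,x_1,\dots,x_m\in H.$$

So each $a_i:=\inf(g_i-u_i)$ is finite, and $\ell_i:=u_i+a_i$ has the required properties. $\square$

**Lemma 2.2.** *Let $E$ be a nonempty closed convex subset of a Banach space $X$. Suppose that $\operatorname{span}(E-E)$ is dense and barrelled, as is the case when $\operatorname{aff}E=X$. Then $\operatorname{aff}E=X$, and every linear form bounded above on $E$ is continuous.*

*Proof.* After translating $E$ and intersecting it with the unit ball, we may assume that $E$ is bounded and contains $0$. The set $\operatorname{cl}(E-E)$ meets $\operatorname{span}E$ in a barrel. By density it therefore contains a closed ball of $X$ about $0$, of some radius $\eta>0$. By successive approximation, every $z$ with $\|z\|\le\eta/2$ can be written as $\sum_{n\ge1}2^{-n}(a_n-b_n)$ with $a_n,b_n\in E$. Thus $E-E$ is a neighborhood of $0$.

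Let $q$ be linear with $q\le\beta$ on $E$; then $\beta\ge0$. Suppose that $x_n\in E$ and $q(x_n)\le-4^n$. The point $x=\sum_n2^{-n}x_n$ belongs to $2^{-n}x_n+(1-2^{-n})E$ for every $n$. Hence $q(x)\le\beta-2^n$ for every $n$, which is impossible. So $q$ is bounded on $E$, and therefore on $E-E$. $\square$

In finite dimensions the next lemma is a known Helly-type result [14, 13]. We need it in finite codimension, for sets that may have no relative interior.

**Lemma 2.3.** *Let $B$ and $B_t$ ($t\in F$, $F$ finite) be convex sets in a real vector space, and put $B_J:=B\cap\bigcap_{t\in J}B_t$. Suppose that $B_F\neq\emptyset$ and that $H:=\operatorname{aff}B_F$ has finite codimension $j$ in $\operatorname{aff}B$. Then $B_J\subseteq H$ for some $J\subseteq F$ with $|J|\le2j$.*

*Proof.* We may assume that $F\ne\emptyset$, $0\in B_F$ and $B_t\subseteq B$. Let $\pi$ be the quotient map of $\operatorname{span}B$ onto $(\operatorname{span}B)/H\cong\mathbb R^j$, and let $\Gamma_t:=\mathbb R_+\pi(B_t)$.

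Let $\xi\in\bigcap_t\Gamma_t$. There are $s>0$ and $y_t\in B_t$ with $\pi y_t=s\xi$ for all $t$. Fix $t_0\in F$. By (2.3) there are $x_0\in B_F$ and $\varepsilon>0$ such that $x_0+\varepsilon(y_{t_0}-y_t)\in B_F$ for all $t$. By convexity, $(x_0+\varepsilon y_{t_0})/(1+\varepsilon)$ lies in every $B_t$, and hence in $H$. Applying $\pi$ gives $\xi=0$.

It remains to show that if finitely many convex cones in $\mathbb R^j$ have intersection $\{0\}$, then at most $2j$ of them do. We use induction, the case $j=0$ being trivial. If one cone lies in a hyperplane, select it and apply the induction hypothesis in that hyperplane.

Otherwise all the cones have interior points, but no common one. Separating $\prod_t\operatorname{int}\Gamma_t$ from the diagonal gives linear forms $u_t$, not all zero, with $u_t\le0$ on $\Gamma_t$ and $\sum_tu_t=0$. Choose a minimal positively dependent family $(u_t)_{t\in I}$ of nonzero forms. Its rank is $d=|I|-1\ge1$. All these forms vanish on $\bigcap_{t\in I}\Gamma_t$, which therefore lies in a subspace of dimension $j-d$. Induction in that subspace gives a total of at most $d+1+2(j-d)\le2j$ cones. $\square$

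## 3. A new regularity condition and three indices

**Definition 3.1.** The pair $(f,A)$ satisfies the *ray condition* (RC) if either $D$ lies in a closed hyperplane, or

$$\operatorname{epi}(f+\delta_A)^*=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*.\tag{3.1}$$

Formula (3.1) is the hypothesis on the objective in [8, Theorem 5.4(ii)]. Note that (RC) places no restriction on the way the functions $f_t$ describe $A$.

**Proposition 3.2.** *Each of the following conditions implies* (3.1):

(a) *$f$ is continuous at a point of $D$;*

(b) *$\operatorname{dom}f\cap\operatorname{int}A\ne\emptyset$;*

(c) *$X$ is a Banach space, $A$ is closed and $\operatorname{aff}D=X$.*

*Moreover,* (RC) *always holds if $\dim X<\infty$.*

*Proof.* Cases (a) and (b) are the usual sum rule [8, Lemma 2.1(ii)]. The inclusion $\supseteq$ in (3.1) always holds.

Assume (c), and let $(p,a)\in\operatorname{epi}(f+\delta_A)^*$. Apply Lemma 2.1 to $f-p+a$ and $\delta_A$. We obtain a linear form $q$ and $b\in\mathbb R$ with $q\le b$ on $A$ and $f-p+a+q-b\ge0$ on $X$. By Lemma 2.2, $q\in X^*$. Hence $(q,b)\in\operatorname{epi}\delta_A^*$ and $(p-q,a-b)\in\operatorname{epi}f^*$.

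If $\dim X<\infty$, then $D$ either lies in a hyperplane or has an interior point. In the latter case (b) holds. $\square$

From now on let $B:=C\cap\operatorname{dom}f$, and let $B_F:=B\cap\bigcap_{t\in F}\operatorname{dom}f_t$ for finite $F\subseteq T$.

**Definition 3.3.** The following numbers take values in $\{0,1,\dots,\infty\}$.

(a) $k$ is the codimension of $\operatorname{aff}D$ in $\operatorname{aff}B$.

(b) $c$ is the supremum, over finite $F\subseteq T$, of the codimension of $\operatorname{aff}B_F$ in $\operatorname{aff}B$.

(c) For $p\in\Delta$, let $r(p)$ be the dimension of the linear span of

$$G(p):=\{\ell\text{ affine on }\operatorname{aff}D:\ 0\le\ell\le h_p\text{ on }D\}.$$

Then $\rho(p)$ is the minimum of $\sum_ir(p_i)$ over all splittings of $p$.

Thus $\rho$ and $k$ depend only on $f$, $C$ and $A$. Since $D\subseteq B_F$, we have $c\le k$. If all the $f_t$ are finite on $B$, then $c=0$. For $f=0$, the index $\rho$ is a Carathéodory number in the usual sense (see, e.g., [11]):

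**Proposition 3.4.** *Let $f=0$, and let $A$ have nonempty interior in $\operatorname{aff}A$. Let $\mathcal P$ be the cone of affine functions on $\operatorname{aff}A$ that are nonnegative on $A$. Call $\ell\in\mathcal P$ extreme if it generates an extreme ray. Then, for $p\in\Delta$, $\rho(p)$ is the least number of extreme elements whose sum is $h_p|_{\operatorname{aff}A}$, and is $\infty$ if there is no such sum.*

*Proof.* The set $\mathcal P\cap\operatorname{span}G(p)=\mathbb R_+G(p)$ is a face of $\mathcal P$. If $r(p)<\infty$, it is a closed pointed cone of dimension $r(p)$. By [15, Theorem 18.5] and Carathéodory's theorem, $h_p|_{\operatorname{aff}A}$ is then a sum of at most $r(p)$ extreme elements. If $\rho(p)<\infty$, applying this to each term of an optimal splitting gives a sum of at most $\rho(p)$ extreme elements.

Conversely, let $h_p=\ell_1+\dots+\ell_m$ on $\operatorname{aff}A$, with all $\ell_i$ extreme. If $m=0$, then $r(p)=0$. Otherwise, each $\ell_i$ is continuous, being bounded below on a relatively open set. Extend the $\ell_i$ to continuous affine functions on $X$ with sum $h_p$. Since $\inf_A\ell_i=0$, we have $m\ell_i=h_{p_i}$ for some $p_i\in\Delta$. These $p_i$ form a splitting of $p$ with $r(p_i)=1$. $\square$

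**Example 3.1.** Let $f=0$. In each of the following cases $k=c=0$, whatever system describes $A$.

- If $A$ is a ball in a Hilbert space, then $\rho\le1$.
- If $A=\{(\tau,x):\|x\|\le\tau\}$ is a Lorentz cone over a Hilbert space, then $\rho\le2$.
- If $A$ is the cone of positive semidefinite matrices, then $\rho(p)=\operatorname{rank}p$ for $p\in\Delta$.

## 4. A maximum principle for extended Farkas lemmas

A *half-line* is a set $p+\mathbb R_+q$ with $q\ne0$. A set $Q\subseteq X^*$ *surrounds* $p$ if it meets every half-line issuing from $p$. For instance, when $X$ is normed, the boundary of a bounded open subset of $X^*$ surrounds each point of that subset.

**Theorem 4.1.** *Assume* (RC), *and let $Q$ surround $p\in\Delta$.*

(a) *If the Farkas rule holds at every point of $Q$, then it holds at $p$. More precisely, let $\Lambda\subseteq\mathbb R_+^{(T)}$ be convex with $0\in\Lambda$. If $\Lambda$ meets $M(p')$ for every $p'\in Q\cap\Delta$, then $\Lambda$ meets $M(p)$.*

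(b) *$\gamma(p)\le\sup\{\gamma(p'):p'\in Q\cap\Delta\}$, where $\sup\emptyset=0$.*

(c) *Suppose that* (3.1) *holds. Then convexity of $\Lambda$ in* (a) *can be weakened to $[0,1]\Lambda\subseteq\Lambda$. Moreover, if $\gamma(p)>0$, there is $q\ne0$ with $p+\mathbb R_+q\subseteq\Delta$ and*

$$\gamma(p+sq)\ge(1+s)\gamma(p)\quad\text{for all }s\ge0.$$

*Proof.* Suppose first that (3.1) holds. Write $(p,-v(p))=(u,a)+(q,b)$ with $f^*(u)\le a$ and $\delta_A^*(q)\le b$. Put $\ell:=b-q$. Then

$$\ell\ge0\text{ on }A,\qquad h_p-\ell=f-u+a\ge0\text{ on }X.\tag{4.1}$$

For $s\ge-1$ it follows that $0\le h_p+s\ell\le(1+|s|)h_p$ on $D$. Hence $\inf_D(h_p+s\ell)=0$, which means that

$$p+sq\in\Delta,\qquad v(p+sq)=v(p)-sb,\qquad h_{p+sq}=h_p+s\ell.$$

Taking $s=-1$ and using (4.1), we get $0\in M(p-q)$. If $q=0$, all the assertions follow.

Let $q\neq0$. For $s>0$,

$$p=\frac1{1+s}(p+sq)+\frac s{1+s}(p-q)$$

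is a splitting. So (2.2) gives

$$e\Big(p,\frac{\lambda}{1+s}\Big)\le\frac{e(p+sq,\lambda)}{1+s}\quad\text{for all }s\ge0,\ \lambda\in\mathbb R_+^{(T)}.\tag{4.2}$$

Taking the infimum over $\lambda$ gives the inequality in (c). Now choose $s\ge0$ with $p+sq\in Q$. Then (b) follows. If $\lambda\in\Lambda\cap M(p+sq)$, then $\lambda/(1+s)\in\Lambda\cap M(p)$ by (4.2). This proves (a) and the rest of (c).

Suppose next that some $q\in X^*\setminus\{0\}$ takes a constant value $b$ on $D$. Then $v(p+sq)=v(p)-sb$ for all real $s$. Choose $s_1,s_2\ge0$ with $p+s_1q\in Q$ and $p-s_2q\in Q$. Either $p\in Q$, or these two points give a splitting of $p$. In the latter case (a) and (b) follow from (2.2). $\square$

For $f=\frac12\|\cdot\|^2$ on a Hilbert space and closed $A$, the half-line in (4.2) is the familiar ray of points having the same projection onto $A$ as $p$. The proof extends that picture to problems which need have no minimizer.

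**Theorem 4.2.** *Assume* (RC), *and let $Q\subseteq X^*$ meet every half-line. Then the following are equivalent:*

(i) *the conical $(WEHP)_f$ holds;*

(ii) *the Farkas rule, or equivalently strong Lagrangian duality, holds at every $p\in Q$;*

(iii) *$\operatorname{epi}(f+\delta_A)^*\cap(Q\times\mathbb R)\subseteq W$.*

*If $C$ is closed and $f$ and all $f_t$ are lsc, they are also equivalent to*

(iv) *$(\operatorname{cl}W)\cap(Q\times\mathbb R)\subseteq W$, where the closure is taken in the weak\* topology.*

*Conversely, if a set $Q$ misses some half-line, then* (ii) *does not imply* (i), *even for $C=X$, continuous linear $f$ and one continuous constraint.*

*Proof.* Statements (ii) and (iii) both say that $M(p)\ne\emptyset$ on $Q\cap\Delta$. As $Q$ surrounds every point, they are equivalent to (i) by Theorem 4.1(a) and (2.1). For closed $C$ and lsc data one has $\operatorname{cl}W=\operatorname{epi}(f+\delta_A)^*$ [8, proof of Proposition 3.5]. Hence (iii)$\iff$(iv).

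If $Q$ misses $u+\mathbb R_+q$, take $C=X$, $f=u$ and $f_1=(\max\{q,0\})^2$. Then $A=\{q\le0\}$ and $\Delta=u+\mathbb R_+q$, so (ii) holds. But $M(u+q)=\emptyset$, since $-\tau+\lambda\tau^2<0$ for small $\tau>0$. $\square$

**Remark 4.1.** (a) In a normed space, $Q$ can be the complement of any bounded set. It can also be the nowhere dense union of the spheres $\|p\|=R_n$, for any sequence $R_n\to\infty$.

(b) Assume (3.1), and let $\mathcal H$ be any nonempty family of finite subsets of $T$. Theorem 4.1(c) applies to the set $\Lambda$ of multipliers supported in some member of $\mathcal H$. Hence the $\mathcal H$-stable strong duality of [6] also needs to be checked only on $Q$.

(c) If $X$ is normed and (3.1) holds, Theorem 4.1(c) shows that a duality gap which is $o(\|p\|)$ at infinity on $\Delta$ vanishes identically.

We next determine when the reduction can fail. When it does, not even one perturbation can be left untested.

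**Theorem 4.3.** *Let $A$ be a nonempty closed convex subset of a separable Banach space $X$.*

(a) *If $\operatorname{aff}A$ equals $X$ or is not dense, then* (RC) *holds for every proper convex $f$ that is finite on $A$. Hence Theorems 4.1 and 4.2 apply to every such $f$ and every system with solution set $A$.*

(b) *If $\operatorname{aff}A$ is dense and different from $X$, let $p_0\in X^*$ be arbitrary. Then there are a closed convex set $C$, one lsc convex constraint with solution set $A$, and an lsc convex $f$ finite on $A$, such that the Farkas rule fails at $p_0$ and nowhere else.*

*Proof.* (a) Here $D=A$. Use Proposition 3.2(c) in the first case and the Hahn–Banach theorem in the second.

(b) Let $(a_n)$ be dense in $A$. Choose $\theta_n>0$ with $\sum\theta_n=1$ and $\sum\theta_n\|a_n\|<\infty$. A functional in $X^*$ attaining its maximum on $A$ at $\sum\theta_na_n$ is constant on $A$, and hence is zero. After a translation we may therefore assume that

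$$0\in A,\qquad\operatorname{span}A\ne X,\qquad\delta_A^*(p)>0\ \text{ for all }p\ne0.\tag{4.3}$$

Choose $w\notin\operatorname{span}A$, and let $C:=A+[0,1]w$. This set is closed and convex. Each $x\in C$ is uniquely of the form $y+sw$ with $y\in A$ and $s\in[0,1]$. The coordinates $y$ and $s$ are affine on $C$. They are also continuous on $C$: if $x_n\to x$ and $s'$ is a cluster point of $s(x_n)$, then $x-s'w\in A$, so $s'=s(x)$.

Let $\kappa$ be the Minkowski gauge of $A$. It is lsc and sublinear, with $0\le\kappa\le1$ on $A$. Define

$$f(y+sw):=-\sqrt{s\,(1-\kappa(y))},\qquad f_1(y+sw):=s$$

on $C$, and let both be $+\infty$ elsewhere. The geometric mean is continuous, concave and nondecreasing on $\mathbb R_+^2$. So $f$, like $f_1$, is lsc and convex. The solution set is $A$, and $f=0$ on $A$.

Let $0\ne p\in\Delta$, and put $\sigma:=\delta_A^*(p)=-v(p)\in(0,\infty)$. Since $\langle p,y\rangle\le\sigma\kappa(y)$ on $A$,

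$$(h_p+\lambda f_1)(y+sw)\ge\sigma(1-\kappa(y))-\sqrt{s(1-\kappa(y))}+(\lambda-\langle p,w\rangle)s.$$

The right-hand side is nonnegative for $\lambda=|\langle p,w\rangle|+1/(4\sigma)$. Thus $M(p)\ne\emptyset$.

On the other hand, $v(0)=0$, while $(f+\lambda f_1)(sw)=-\sqrt s+\lambda s<0$ for small $s>0$. So the rule fails exactly at $0$. Replacing $f$ by $f+p_0$ moves the failure to $p_0$. $\square$

Saxon and Wilansky [16] proved that a Banach space has an infinite-dimensional separable quotient if and only if it has a dense subspace that is not barrelled. This gives a description of the spaces in which no regularity condition is needed for lsc data.

**Corollary 4.4.** *For a Banach space $X$, the following are equivalent:*

(i) *for every problem* (1.1) *with closed $C$ and lsc data, the Farkas rule outside a bounded subset of $X^*$ implies the conical $(WEHP)_f$;*

(ii) *$X$ has no infinite-dimensional separable quotient.*

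*In particular, a separable Banach space satisfies* (i) *if and only if it is finite-dimensional.*

*Proof.* Assume (ii). By Theorem 4.2 it suffices to verify (RC), and we may suppose that $\operatorname{aff}D$ is dense. Fix $x_0\in D$. The closed convex set $E:=\{x\in A:f(x)\le f(x_0)+1\}$ has the same affine hull as $D$. By [16], $\operatorname{span}(E-E)$ is barrelled. Lemma 2.2 gives $\operatorname{aff}D=X$, and Proposition 3.2(c) applies.

Conversely, let $\pi$ be a quotient map onto an infinite-dimensional separable Banach space. In that space, let $A_0$ be the closed absolutely convex hull of a null sequence with dense span. It is compact, so its span is proper. Then $A:=\pi^{-1}(A_0)$ is closed, convex and symmetric, with proper dense span. Hence it satisfies (4.3). The construction following (4.3) does not use separability, and so (i) fails. $\square$

## 5. Strong Lagrangian dualities with few multipliers

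Condition (RC) is not assumed in this section.

**Theorem 5.1.** *The conical $(WEHP)_f$ holds if and only if, for every $p\in\Delta$, there is $\lambda\in M(p)$ with*

$$|\operatorname{supp}\lambda|\le\rho(p)+k+c.\tag{5.1}$$

*Proof.* Sufficiency follows from (2.1). For necessity, we may assume by (2.1) that the right-hand side of (5.1) is finite. Take a splitting $p=\sum_i\theta_ip_i$ with $\sum_ir(p_i)=\rho(p)$, and choose $\lambda^i\in M(p_i)$.

Put $F:=\bigcup_i\operatorname{supp}\lambda^i$ and $H:=\operatorname{aff}B_F$. Let $j\le c$ be the codimension of $H$ in $\operatorname{aff}B$. By Lemma 2.3 there is $J\subseteq F$ with

$$|J|\le2j,\qquad B_J\subseteq H.$$

For each $i$, apply Lemma 2.1 on $H$ to $h_{p_i}+\delta_C$ and the functions $\lambda^i_tf_t$, $t\in\operatorname{supp}\lambda^i$. This is allowed because all of them are finite on $B_F$. We obtain affine functions $\ell^i_t\le f_t$ on $H$, for $t\in\operatorname{supp}\lambda^i$, such that

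$$h_{p_i}+\sum_t\lambda^i_t\ell^i_t\ge0\quad\text{on }C\cap H.\tag{5.2}$$

On $D$ we have $\ell^i_t\le f_t\le0$, and so (5.2) gives $0\le-\lambda^i_t\ell^i_t\le h_{p_i}$ there. Hence the restriction of $\ell^i_t$ to $\operatorname{aff}D$ lies in $\operatorname{span}G(p_i)$. The affine functions on $H$ that vanish on $D$ form a space of dimension $k-j$. Therefore all the $\ell^i_t$ together span a space of dimension at most $\rho(p)+k-j$.

By Carathéodory's theorem for cones,

$$\sum_i\sum_{t\notin J}\theta_i\lambda^i_t\ell^i_t=\sum_i\sum_{t\notin J}\beta^i_t\ell^i_t\quad\text{on }H,$$

where $\beta^i_t\ge0$, $\beta^i_t=0$ for $t\notin\operatorname{supp}\lambda^i$, and at most $\rho(p)+k-j$ of the $\beta^i_t$ are nonzero. Define

$$\lambda_t:=\sum_i\theta_i\lambda^i_t\quad(t\in J),\qquad\lambda_t:=\sum_i\beta^i_t\quad(t\notin J).$$

On $B_J\subseteq C\cap H$, inequality (5.2) yields

$$h_p+\sum_t\lambda_tf_t\ge\sum_i\theta_i\Big(h_{p_i}+\sum_t\lambda^i_t\ell^i_t\Big)\ge0.$$

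On $C\setminus B_J$ the left-hand side is $+\infty$, because $\lambda_t>0$ for every $t\in J$. Thus $\lambda\in M(p)$, and

$$|\operatorname{supp}\lambda|\le2j+\rho(p)+k-j\le\rho(p)+k+c.\qquad\square$$

The next corollary sharpens [8, Theorem 5.4].

**Corollary 5.2.** *Assume the conical $(WEHP)_0$, and let $m:=\sup_{p\in\Delta}\rho(p)+k+c$, computed for the zero objective. Let $f$ be any proper convex function satisfying* (3.1) *with $\inf_Af$ finite. Then the problem of minimizing $f$ on $A$ has an exact multiplier with at most $m$ nonzero entries.*

*Proof.* By (4.1) with $p=0$, there is a continuous affine function $\ell\le f-\inf_Af$ with $\inf_A\ell=0$. Theorem 5.1 for the zero objective gives $\lambda$ with $|\operatorname{supp}\lambda|\le m$ and $\ell+\sum_t\lambda_tf_t\ge0$ on $C$. $\square$

The bound (5.1) depends on stability. It does not follow from the existence of a multiplier at $p$ alone.

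**Example 5.1.** Let $A$ be an infinite-dimensional Lorentz cone, $C=X$ and $f=0$. Let $a_1,\dots,a_m$ be linearly independent elements of the negative polar cone of $A$. The constraints $\langle a_i,x\rangle\le0$ and $\operatorname{dist}(x,A)^2\le0$ describe $A$. For $p=\sum_ia_i$ we have $M(p)\ne\emptyset$. Differentiating the Lagrangian at its minimizer $0$ shows that every $\lambda\in M(p)$ has $\lambda_1=\dots=\lambda_m=1$. Here $m$ is arbitrary, whereas $\rho(p)+k+c\le2$.

We now show that (5.1) is exact for each feasible set separately, within the following class.

**Theorem 5.3.** *Let $f=0$ and $C=X$. Let $A$ be a convex set whose affine hull is closed and has finite codimension $k$. Assume that $A$ has nonempty interior in $\operatorname{aff}A$ and that $\rho$ is finite on $\Delta$. (These assumptions hold for every nonempty convex set if $\dim X<\infty$.) Let $c_0\in\{0,\dots,k\}$.*

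*Then there is a system with solution set $A$, with $c=c_0$ and with the conical $(WEHP)_0$, having the following property. For each $p\in\Delta$ there is $p'\in\Delta$ such that $p'-p$ is constant on $A$, $\rho(p')=\rho(p)$, and*

$$|\operatorname{supp}\lambda|\ge\rho(p')+k+c\quad\text{for all }\lambda\in M(p').$$

*Proof.* Assume that $0\in A$, put $U:=\operatorname{aff}A$, and identify $X$ topologically with $U\times\mathbb R^k$. With $\mathcal P$ as in Proposition 3.4, take the following constraint functions of $(u,y)$:

- $-\ell(u)$, for each extreme $\ell\in\mathcal P$;
- $\delta_A(u)-1$;
- $-\sqrt{y_i}$ and $-\sqrt{-y_i}$ for $i\le c_0$, each equal to $+\infty$ where its radicand is negative;
- $y_i$ and $-y_i$ for $c_0<i\le k$.

The solution set is $A$, and $c=c_0$.

For $p\in\Delta$ write $h_p(u,y)=h_p(u,0)-\sum_i\eta_iy_i$. By Proposition 3.4, constraints of the first kind can cancel $h_p(u,0)$. Those of the last kind can cancel the terms with $i>c_0$. Giving weight one to each square root makes the Lagrangian infinite unless $y_i=0$ for all $i\le c_0$. Thus $M(p)\ne\emptyset$, and the conical $(WEHP)_0$ holds.

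Define $p'$ by $h_{p'}(u,y)=h_p(u,0)-\sum_iy_i$. Then $\rho(p')=\rho(p)$ by Proposition 3.4. Let $\lambda\in M(p')$. The multiplier of $\delta_A-1$ is zero, since $\inf_Ah_{p'}=0$ and all constraints are nonpositive on $A$.

Setting $y=0$, we see that the affine function $h_p(\cdot,0)-\sum_\ell\lambda_\ell\ell$ is nonnegative on $U$. So it is constant. It is at most $h_p$ on $A$, so it is zero. By Proposition 3.4, at least $\rho(p)$ of the $\lambda_\ell$ are positive.

Now vary one coordinate $y_i$ at a time. For $i>c_0$, the constraint $y_i$ must have a positive multiplier. For $i\le c_0$, let $\alpha$ and $\beta$ be the multipliers of $-\sqrt{y_i}$ and $-\sqrt{-y_i}$. If $\beta=0$, the value at $y_i=1$ is $-1-\alpha<0$. If $\alpha=0$, the value at $y_i=-s$ is $s-\beta\sqrt s$, which is negative for small $s>0$ because $\beta>0$. So both multipliers are positive. In total,

$$|\operatorname{supp}\lambda|\ge\rho(p)+2c_0+(k-c_0)=\rho(p')+k+c.\qquad\square$$

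## 6. Applications to conic programming

Let $S$ be a closed convex cone in a locally convex space $Y$, with positive polar $S^\oplus$. Let $g:X\to Y\cup\{+\infty\}$ be $S$-convex, and let

$$A:=\{x\in C:g(x)\in-S\},\qquad A\cap\operatorname{dom}f\ne\emptyset.$$

For $y^*\in S^\oplus$, let $y^*g$ equal $\langle y^*,g(\cdot)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. The condition $C(f,A)$ of [4, 8] is

$$\operatorname{epi}(f+\delta_A)^*=\bigcup_{y^*\in S^\oplus}\operatorname{epi}(f+\delta_C+y^*g)^*.$$

Here $k$ denotes the codimension of $\operatorname{aff}D$ in $\operatorname{aff}(C\cap\operatorname{dom}f\cap\operatorname{dom}g)$. The following result strengthens [8, Theorem 6.7].

**Theorem 6.1.** *Let $T\subseteq S^\oplus$ generate $S^\oplus$ as a convex cone, and let $Q\subseteq X^*$ meet every half-line. Consider the statements:*

(i) *$C(f,A)$ holds;*

(ii) *for each $p\in\Delta$, the equality $v(p)=\inf_C(f-p+y^*g)$ holds for some $y^*$ that is a nonnegative combination of at most $\rho(p)+k$ elements of $T$;*

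(iii) *for each $p\in Q\cap\Delta$, this equality holds for some $y^*\in S^\oplus$.*

*Then* (i)$\iff$(ii)$\implies$(iii). *Under* (RC), *all three are equivalent.*

*Proof.* Replace $C$ by $C\cap\operatorname{dom}g$, and set $f_t:=tg$ for $t\in T$. By the bipolar theorem, this system has solution set $A$. Its conical $(WEHP)_f$ is $C(f,A)$. Its constraints are finite on $C$, so $c=0$. Now apply Theorems 5.1 and 4.2. $\square$

**Corollary 6.2.** *Let $X$ be normed, let $S$ be the cone of positive semidefinite matrices of some finite order, and assume* (RC). *Suppose that strong duality holds for all $p$ outside a bounded set. Then it holds for all $p$, and each $p\in\Delta$ has an optimal dual matrix of rank at most $\rho(p)+k$.*

*Proof.* In Theorem 6.1, take for $T$ the positive semidefinite matrices of rank one. $\square$

## References

[1] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

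[2] J. M. Borwein, *Direct theorems in semi-infinite convex programming*, Math. Program., 21 (1981), pp. 301–318.

[3] R. I. Boţ, *Conjugate Duality in Convex Optimization*, Springer, Berlin, 2010.

[4] R. I. Boţ, S. M. Grad and G. Wanka, *On strong and total Lagrange duality for convex optimization problems*, J. Math. Anal. Appl., 337 (2008), pp. 1315–1325.

[5] N. Dinh, M. A. Goberna, M. A. López and T. Q. Son, *New Farkas-type constraint qualifications in convex infinite programming*, ESAIM Control Optim. Calc. Var., 13 (2007), pp. 580–597.

[6] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality*, arXiv:2106.01662.

[7] N. Dinh, M. A. Goberna and M. Volle, *Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria*, arXiv:2503.04226.

[8] D. H. Fang, C. Li and K. F. Ng, *Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming*, SIAM J. Optim., 20 (2009), pp. 1311–1332.

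[9] M. A. Goberna, V. Jeyakumar and M. A. López, *Necessary and sufficient constraint qualifications for solvability of systems of infinite convex inequalities*, Nonlinear Anal., 68 (2008), pp. 1184–1194.

[10] A. Hantoute, A. Y. Kruger and M. A. López, *Strong duality in infinite convex optimization*, arXiv:2507.04217.

[11] M. Ito and B. F. Lourenço, *A bound on the Carathéodory number*, arXiv:1608.07170.

[12] V. Jeyakumar and G. M. Lee, *Complete characterizations of stable Farkas' lemma and cone-convex programming duality*, Math. Program., 114 (2008), pp. 335–347.

[13] M. Katchalski, *The dimension of intersections of convex sets*, Israel J. Math., 10 (1971), pp. 465–470.

[14] C. V. Robinson, *Spherical theorems of Helly type and congruence indices of spherical caps*, Amer. J. Math., 64 (1942), pp. 260–272.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

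[16] S. A. Saxon and A. Wilansky, *The equivalence of some Banach space problems*, Colloq. Math., 37 (1977), pp. 217–226.

[17] A. Shapiro, *Semi-infinite programming, duality, discretization and optimality conditions*, Optimization, 58 (2009), pp. 133–161.

[18] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
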